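# Nonlinear threshold and onset of the heterogeneous oscillatory state in large random networks with delayed interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed, partially anti-symmetric interactions can make the units of a random network oscillate out of phase. The boundary of this regime is known from linear analysis, and the regime itself from simulations. Here we study the nonlinear dynamics for Gaussian couplings and a common delay. We prove that the linear critical coupling $g_c$ is a lower bound for sustained activity, for every degree of symmetry, every positive delay and every monotone transfer function that is steepest at the origin. Below $g_c$, a large network returns to rest with probability exponentially close to one, from any initial history that has bounded mean-square amplitude and is independent of the couplings. For $\tanh$ units and partially anti-symmetric couplings with an oscillatory instability, the bound is attained. At $g=(1+\epsilon)g_c$, a small Gaussian perturbation of the infinite network develops into an oscillation with variance $\epsilon$, uniform phases and Rayleigh amplitudes, to leading order in $\epsilon$ and in long-time mean square.

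## I. INTRODUCTION

Phase diagrams of large networks are usually drawn by linearizing around a fixed point. Such a diagram need not describe the nonlinear dynamics. Oscillations can coexist with a stable fixed point, even in a single delayed feedback loop with a monotone nonlinearity [1], and activity in random networks can appear discontinuously for some transfer functions [2].

Bimbard, Ledoux and Ostojic [3] obtained the linear phase diagram of the random rate network [4] with delayed and correlated interactions. The fixed point loses stability when an ellipse of eigenvalues reaches a droplet-shaped contour. With enough anti-symmetry this happens at a non-zero frequency, and their simulations show units oscillating with apparently uniform phases. They explain this pattern when a single pair of eigenvalues is unstable, but in a large network a continuum of modes is unstable at any fixed distance above the threshold. Two questions remain. Can strong perturbations produce sustained activity at weaker coupling? And which state does the continuum of unstable modes select?

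Here we show that the threshold of Ref. [3] cannot be lowered by perturbations of any fixed amplitude that are independent of the couplings (Theorem 1). For the parameters used there, $\tau=-0.7$ and $D=0.2$, this gives nonlinear stability up to $g_c\approx1.38$, whereas the classical norm criterion stops at $g=1/2$. We then determine the state that the infinite $\tanh$ network reaches from a small perturbation just above the oscillatory threshold (Theorem 2). Both results rest on an energy inequality built from the tangent lines of the droplet.

## II. NETWORK MODEL

We consider $N$ units obeying

$$\dot x(t)=-x(t)+J\phi(x(t-D)),\qquad D>0. \tag{1}$$

The matrix $J$ is real, centered and Gaussian, with

$$\mathbb E J_{ij}J_{kl}=\frac{g^2}{N}(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}),\qquad -1\le\tau\le1 .$$

The transfer function $\phi$ acts on each coordinate. It is non-decreasing and 1-Lipschitz, with $\phi(0)=0$ and $\phi'(0)=1$. Thus $\psi(x)=x-\phi(x)$ is also non-decreasing and 1-Lipschitz. A history is a bounded measurable function on $[-D,0]$, and its size is $H=\sup_{[-D,0]}|x|$ in the Euclidean norm.

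An $N\times n$ matrix $\Xi$ with independent $\mathcal N(0,1/N)$ entries satisfies [5]

$$\mathbb P\big(\|\Xi\|>1+\sqrt{n/N}+t\big)\le e^{-Nt^2/2}. \tag{2}$$

The law of $J$ is that of $g(c_1\Xi+c_2\Xi^T)$ with $n=N$, $c_1^2+c_2^2=1$ and $2c_1c_2=\tau$. Hence $\|J\|\le5g$ except with probability $e^{-N/2}$.

For large $N$ the eigenvalues of $J$ fill the ellipse $\mathcal E_g=\{g(z+\tau\bar z):|z|\le1\}$ [6]. An eigenvalue $\zeta$ produces modes $e^{\lambda t}$ with $\mu(\lambda)=\zeta$, where

$$\mu(\lambda)=(1+\lambda)e^{\lambda D}.$$

As in Refs. [3, 7], the critical coupling $g_c$ is the smallest $g$ for which $\mathcal E_g$ meets the contour $\mu(i\mathbb R)$. If $g<g_c$ and $\zeta\in\mathcal E_g$, all roots have $\operatorname{Re}\lambda<0$, since none can cross the imaginary axis as $\zeta$ moves out from $0$.

Writing $\Phi=\phi(x)$ and $\Psi=\psi(x)$ for $t\ge0$, Eq. (1) becomes

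$$x=f+J\mathcal G\Phi,\qquad f(t)=e^{-t}x(0)+\int_0^{\min(t,D)}e^{-(t-s)}J\phi(x(s-D))\,ds. \tag{3}$$

Here $(\mathcal Gu)(t)=\int_0^{t-D}e^{-(t-D-s)}u(s)\,ds$ for $t\geq D$, and is zero before. This is the causal filter with Laplace symbol $1/\mu$.

## III. PHASE DIAGRAM

**Theorem 1.** *Let $\tau\in[-1,1]$, $D>0$ and $0<g<g_c$. There are $C,c>0$, depending only on $\tau,D,g,\phi$, with the following property. For every $R>0$, every $N\ge N_0(R)$ and every history independent of $J$ with $H\le R\sqrt N$,*

$$|x(t)|\le Ce^{-ct}H\quad\text{for all }t\ge0$$

*with probability at least $1-e^{-cN}$. For $\tau=-1$, the bound holds with this probability for all histories simultaneously.*

We first describe how the ellipse touches the contour. We then derive the energy inequality, and finally show that it applies to the subspace explored by the dynamics.

### Geometry of the instability

Define

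$$M(\lambda)=\frac{\mu(\lambda)}{\mu'(\lambda)}=\frac{1+\lambda}{1+D+D\lambda},\qquad 
m_g(\omega)=\min_{\zeta\in\mathcal E_g}\operatorname{Re}\frac{\mu(i\omega)-\zeta}{\mu'(i\omega)} .$$

Up to the factor $|\mu'|$, $m_g$ is the signed distance from the ellipse to a tangent line of the contour. With $m=m_{g_c}$, we have

$$m_g=\frac g{g_c}\,m+\Big(1-\frac g{g_c}\Big)\operatorname{Re}M(i\omega),\qquad \operatorname{Re}M(i\omega)\ge\frac1{1+D}. \tag{4}$$

**Lemma 1.** *(i) $m\ge0$, and $m(\omega)=0$ exactly when $\mu(i\omega)\in\mathcal E_{g_c}$.*

*(ii) Let $\tau_c=-\big(1+D-\sqrt{D^2+2D}\big)^2$. For $\tau\ge\tau_c$, the only zero of $m$ is $0$. For $-1<\tau<\tau_c$, its zeros are $\pm\omega_c$ with $0<\omega_cD<\pi/2$, and*

$$m(\omega)\ge c\min\{1,(|\omega|-\omega_c)^2\}. \tag{5}$$

*Proof.* (i) We have $m_g=\operatorname{Re}M-g\,s(\omega)$, where $s\ge0$ is continuous, not identically zero, and vanishes at infinity. So there is a largest $g_*$ with $m_{g_*}\ge0$, and $m_{g_*}$ has a zero.

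Let $\omega_*$ be any zero and $\zeta_*$ a corresponding minimizer. The angle $\theta(\omega)=\arg\mu'(i\omega)=\omega D+\arctan\frac{D\omega}{1+D}$ has $\theta'>0$. The function $\operatorname{Re}[(\mu(i\omega)-\zeta_*)e^{-i\theta}]$ is non-negative and vanishes at $\omega_*$. Its derivative $\theta'\operatorname{Im}[(\mu(i\omega)-\zeta_*)e^{-i\theta}]$ therefore vanishes there too. Hence $\mu(i\omega_*)=\zeta_*$ and $g_c\le g_*$.

Conversely, $\mu(i\omega)\in\mathcal E_{g_c}$ implies $m(\omega)\le0$, while $m_g>0$ for $g<g_*$. Thus $g_c=g_*$, and (i) follows.

(ii) For $\tau\ge0$, the ellipse has its largest modulus on the real axis, and $|\mu(i\omega)|^2=1+\omega^2$. Contact is then at $\omega=0$ only.

For $-1<\tau<0$, put $w=\omega^2$ and $\chi(w)=\cos\omega D-\omega\sin\omega D$. Then $\mu(i\omega)\in\mathcal E_g$ if and only if $F(w)\le g^2$, where

$$F(w)=\frac{1+w}{(1-\tau)^2}+\beta_0\,\chi(w)^2,\qquad \beta_0=\frac1{(1+\tau)^2}-\frac1{(1-\tau)^2}>0 .$$

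The function $\chi$ is entire of order $1/2$. Its zeros are eigenvalues of $-y''=wy$ with $y'(0)=0=y'(D)+y(D)$, so they are positive. Hadamard's theorem gives $\chi=\prod_k(1-w/w_k)$, and hence $(\chi^2)''>0$ on $[0,w_1)$, where $w_1$ is the smallest zero.

Moreover $D\sqrt{w_1}<\pi/2$, $F'(w_1)>0$, and $F(w)>F(w_1)$ for $w>w_1$. So $F$ has a unique minimizer $\omega_c^2\in[0,w_1)$. It is positive exactly when $F'(0)=(1-\tau)^{-2}-\beta_0(D^2+2D)<0$, which is the condition $\tau<\tau_c$.

In that case $F''>0$ at the minimum, so the ellipse has a strictly smaller radius of curvature than the contour at their tangency. As a function of $\theta$, the quantity $|\mu'|m$ is the difference of their support functions. Its second derivative at the tangency is the difference of the two radii, which is positive. Since $m\to1/D$ at infinity, Eq. (5) follows. ∎

### An energy inequality

We use $M$ as a causal filter. It belongs to the class of Zames–Falb multipliers [8], whose positivity argument is included in the proof below.

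In this subsection $x$ takes values in $\mathbb R^N$ or in a real $L^2$ space, and $J$ is any bounded operator. Call a subspace $V$ *$\eta$-elliptic* if $v^*Jv$ lies within distance $\eta$ of $\mathcal E_g$ for every unit vector $v$ in its complexification. For $T>0$ and $0\le a\le1/4$, put

$$\langle u,v\rangle_a=\int_0^Te^{2at}\,u\cdot v\,dt,\qquad Q(u)=\langle u,(M-JM\mathcal G)u\rangle_a .$$

Write $\|u\|_a$ for the associated norm, and $\hat u$ for the Fourier transform of $e^{at}u\,1_{[0,T]}$.

**Lemma 2.** *Every solution of $x=f+J\mathcal G\Phi$ satisfies*

$$\frac{\langle\Phi,\Psi\rangle_a}{2+D}+Q(\Phi)\ \le\ \langle\Phi,M\Psi\rangle_a+Q(\Phi)\ =\ \langle\Phi,Mf\rangle_a. \tag{6}$$

*If $u$ takes values in an $\eta$-elliptic subspace, then*

$$Q(u)\ge\int m_g|\hat u|^2\frac{d\omega}{2\pi}-C(a+\eta)\|u\|_a^2, \tag{7}$$

*where $C$ depends only on $D$ and an upper bound on $g$.*

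*Proof.* The equality in Eq. (6) follows from $\Psi=f+(J\mathcal G-1)\Phi$. For the inequality, write $M\Psi=(\Psi-K*\Psi)/D$, with $K(t)=D^{-1}e^{-(1+D)t/D}$. The function $\Theta(x)=\int_0^x\phi\,d\psi$ satisfies $0\le\Theta\le\phi\psi$. Monotonicity gives

$$\phi(x)\psi(x')\le[\phi(x)\psi(x)-\Theta(x)]+\Theta(x').$$

Apply this to each coordinate of $x(t)$ and $x(s)$, multiply by $e^{2at}K(t-s)$, and integrate over $0\le s\le t\le T$. Since $\int_0^\infty Ke^{2at}dt\le2/(2+D)$, we obtain $\langle\Phi,K*\Psi\rangle_a\le\frac2{2+D}\langle\Phi,\Psi\rangle_a$. This proves Eq. (6).

By causality and Parseval's identity,

$$Q(u)=\int\operatorname{Re}\Big[\hat u^*\,\frac{\mu(\lambda)-J}{\mu'(\lambda)}\,\hat u\Big]\frac{d\omega}{2\pi},\qquad\lambda=-a+i\omega .$$

The functions $M$ and $1/\mu'$ are bounded and Lipschitz on $\operatorname{Re}\lambda\ge-1/4$. This gives Eq. (7). ∎

Now let $g<g_c$ and $\|J\|\le5g$. By Eq. (4) and Lemma 1, we can fix $a,\eta>0$ so that $Q(u)\ge c\|u\|_a^2$ on every $\eta$-elliptic subspace $V$. Since $Q$ is a bounded quadratic form, projecting onto $V$ gives $Q(\Phi)\ge c\|\Phi\|_a^2-C\|\Phi\|_a\|\operatorname{dist}(\Phi,V)\|_a$. Equations (6) and (3) then yield, for $t\le T$,

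$$\|\Phi\|_a\le C\big(\|f\|_a+\|\operatorname{dist}(\Phi,V)\|_a\big),\qquad |x(t)|\le|f(t)|+Ce^{-at}\|\Phi\|_a . \tag{8}$$

The constants do not depend on $T$ or $N$.

### The subspace explored by the dynamics

For $|\tau|<1$ we cannot take $V=\mathbb R^N$, because the numerical range of $J$ is larger than its spectrum [9]. However, the dynamics only multiplies vectors by $J$, never by $J^T$. We say that $V$ is *generated in $n$ steps* if it is spanned by $v_1,\dots,v_n$, where $v_1$ is deterministic and each $v_k$ is a measurable function of $Jv_1,\dots,Jv_{k-1}$. The next lemma is an application of Gaussian conditioning [10].

**Lemma 3.** *For every $\eta>0$ there is $c_0>0$, independent of $n$, such that for $N\ge N_0(n)$ a subspace generated in $n$ steps is $\eta$-elliptic except with probability $2e^{-c_0N}$.*

*Proof.* Orthonormalize the $v_k$ into $u_1,\dots,u_n$, inserting a new direction whenever a vector is redundant. Given the first $k-1$ products, the vectors $u_1,\dots,u_k$ are fixed, and $J$ is a Gaussian matrix conditioned on linear constraints. The law of $J$ is invariant under orthogonal conjugation, so these constraints reveal its first $k-1$ columns in a basis beginning with $u_1,\dots,u_k$. The conditional law of the next column gives

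$$Ju_k=g\Big[A_k\xi_k+\tau\sum_{j<k}(u_k\cdot\xi_j)\,u_j\Big]. \tag{9}$$

Here $\xi_k\sim\mathcal N(0,I/N)$ is independent of the past. The matrix $A_k$ multiplies $u_1,\dots,u_{k-1}$ by $\sqrt{1-\tau^2}$, multiplies $u_k$ by $\sqrt{1+\tau}$, and fixes their orthogonal complement.

Let $U$ and $\Xi$ have columns $u_k$ and $\xi_k$, and put $B=U^T\Xi$. The upper triangular part $W$ of $B$, including the diagonal, has independent $\mathcal N(0,1/N)$ entries. By Eq. (9),

$$\|U^TJU-g(B+\tau B^T)\|\le2g\|W\|_F .$$

For a unit vector $v$, we have $v^*(B+\tau B^T)v=z+\tau\bar z$ with $|z|\le\|\Xi\|$. Take $t=\eta/(8g)$. For large $N$, Eq. (2) and Gaussian concentration give $\|\Xi\|\le1+2t$ and $\|W\|_F\le2t$, except with probability $2e^{-Nt^2/2}$. ∎

### Proof of Theorem 1

We work on the event $\|J\|\le5g$, where $|f(t)|\le Ce^{-t}H$. Constants depend on the horizon $T$ only when indicated.

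On $[0,T]$, the operator $\mathcal L=(1-J\mathcal G)^{-1}$ is the finite sum $\sum_{k\le T/D}J^k\mathcal G^k$. It maps functions with values in a subspace $S$ to functions with values in $\mathcal K(S)=\sum_{k\le T/D}J^kS$. If $S$ is deterministic and has bounded dimension, Lemma 3 applies to $\mathcal K(S)$.

*Step 1: the linear network.* For a fixed $v$, apply Eq. (8) with $\phi(x)=x$ and $V=\mathcal K(\mathbb Rv)$. This gives $\|\mathcal L(e^{-t}v)\|_a\le C|v|$, except with probability $2e^{-c_0N}$.

Split the coordinates into a fixed number $n_0$ of blocks, with $5^{\lceil N/n_0\rceil}\le e^{c_0N/2}$. A union bound over a $1/2$-net of the unit sphere of each block extends the estimate to all $v$, with constant $2\sqrt{n_0}\,C$. By Eq. (3), $f$ is a superposition of time shifts of such forcing terms. Therefore $\|\mathcal Lf\|_a\le CH$ for all histories.

*Step 2: all histories with $H\le\rho\sqrt N$.* On $[0,T]$ we have $|x|,|\dot x|\le C_TH$. Given $\delta\in(0,1)$, choose $\nu>0$ such that $|\psi(z)|\le\delta|z|$ for $|z|\le\nu$. At most $sN$ coordinates of $x(t)$ exceed $\nu$ in modulus, where $s=(C_T\rho/\nu)^2$.

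Thus $\Psi(t)/(C_TH)$ is within $\delta$ of a vector in the unit ball with at most $sN$ non-zero entries. These vectors have a deterministic $\delta$-net with at most $\binom N{\lceil sN\rceil}(3/\delta)^{\lceil sN\rceil}$ points. Sampling time at multiples of $\delta$, we find that $\Psi$ stays within $3\delta C_TH$ of the span $S$ of at most $T/\delta+1$ net points.

For $\rho$ small in terms of $T$ and $\delta$, there are at most $e^{c_0N/2}$ such spans. All the spaces $\mathcal K(S)$ are then $\eta$-elliptic, except with exponentially small probability. Since $\Phi=\mathcal L(f-\Psi)$, Step 1 gives

$$\|\operatorname{dist}(\Phi,\mathcal K(S))\|_a\le CH+C_T'\delta H .$$

For $\delta\le1/C_T'$, Eq. (8) yields $|x(t)|\le C_1e^{-at}H$ on $[0,T]$, with $C_1$ independent of $T$. Choose $T>D$ with $C_1e^{-a(T-D)}\le1/2$, then $\delta$, then $\rho$. The size of every history with $H\le\rho\sqrt N$ is halved in time $T$. Iteration gives exponential decay for all such histories, including those that depend on $J$.

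*Step 3: the given history.* Condition on the history, and fix a horizon $T'$ and a step $\delta'$. Define a piecewise constant approximation by

$$\tilde x(t)=f(k\delta')+J\,(\mathcal G\phi(\tilde x))(k\delta'),\qquad k\delta'\le t<(k+1)\delta' .$$

Each value requires one product of $J$ with a vector computed from the history and from earlier values. These vectors and the values of $\phi(\tilde x)$ span a subspace $V$ generated in at most $2T'/\delta'+2$ steps.

Gronwall's inequality gives $|x-\tilde x|\le C_{T'}\delta'H$. For small $\delta'$ we therefore have $\|\operatorname{dist}(\Phi,V)\|_a\le H$. Lemma 3 and Eq. (8) give $|x(t)|\le C_2e^{-at}H$ on $[0,T']$, with $C_2$ independent of $T'$. Choose $T'>D$ with $C_2e^{-a(T'-D)}R\le\rho$, and continue with Step 2.

Finally, for $\tau=-1$, $J$ is anti-symmetric and $\mathcal E_g=i[-2g,2g]$. The standard norm bound for Gaussian Wigner matrices gives $\|J\|\le2g+\eta$ except with exponentially small probability. Equation (8) then applies with $V=\mathbb R^N$, for every history and every $T$. ∎

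## IV. HETEROGENEOUS OSCILLATORY STATE

We now take $\phi=\tanh$, $-1<\tau<\tau_c$ and $g=(1+\epsilon)g_c$. The network is at rest for $t<0$. At $t=0$ the $x_i$ are set to independent $\mathcal N(0,\sigma^2)$ values, independent of $J$. Let $h=\pi/(2\omega_c)$ be a quarter period, let $W_2$ be the quadratic Wasserstein distance, and write $\overline F=\limsup_{T\to\infty}T^{-1}\int_0^TF\,dt$.

**Theorem 2.** *As $N\to\infty$, the empirical distribution over units of $(x_i(t_1),\dots,x_i(t_k))$ converges in $W_2$, in probability, for any fixed times. The limits are the marginals of a process $X$ with $\mathbb EX_t=0$. There are $\epsilon_0,\sigma_0,C>0$, depending only on $\tau$ and $D$, such that for $0<\epsilon\le\epsilon_0$:*

*(a) For every $\sigma$, $\ \limsup_{t\to\infty}\mathbb EX_t^2\le C\epsilon$.*

*If moreover $0<\sigma\le\sigma_0$, then:*

*(b) $\overline{(\mathbb EX_t^2-\epsilon)^2}\le C\epsilon^3$.*

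*(c) $\overline{\mathbb E\,(X_{t+s}-X_t\cos\omega_cs-X_{t+h}\sin\omega_cs)^2}\le C(1+s)^2\epsilon^3$ for every $s\ge0$.*

*(d) $\overline{W_2^2\big(\operatorname{law}[(X_t,X_{t+h})/\sqrt\epsilon\,],\ \mathcal N(0,I_2)\big)}\le C\epsilon$.*

For small $\epsilon$, at most times $t$ and for lags $s\ll1/\epsilon$, a typical unit thus follows $\sqrt\epsilon\,A\cos(\omega_cs+\vartheta)$. Across units, $A$ is Rayleigh distributed and $\vartheta$ is independent and uniform. The single-unit autocorrelation is $\epsilon\cos\omega_cs$ to leading order, while the population average vanishes.

Put $q(t)=\mathbb E\tanh^2X_t$. The proof rests on two opposite inequalities. To leading order, energy balance bounds the average of $q^2$ by that of $\epsilon q$, while boundedness of an unstable mode forces the average of $q$ to be at least $\epsilon$. Together they pin $q$ to $\epsilon$.

### The infinite network

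Let $\gamma_0,\gamma_1,\dots$ be independent standard Gaussian variables. Let $\mathcal H$ be the $L^2$ space they generate, and $\mathcal H_1$ their closed linear span. Order the orthonormal Hermite basis $p_1,p_2,\dots$ of $\mathcal H$ so that $p_k$ involves only $\gamma_0,\dots,\gamma_{k-1}$. Define an isometry by $\ell p_k=\gamma_k$, and set $\mathcal J=g(\ell+\tau\ell^*)$. We define $X$ by

$$X=\sigma e^{-t}\gamma_0+\mathcal J\mathcal G\Phi,\qquad \Phi=\tanh X,\quad\Psi=X-\Phi, \tag{10}$$

which is solved successively on intervals of length $D$.

To prove convergence, put $\boldsymbol\gamma_0=x(0)/\sigma$. Recursively, evaluate $p_k$ coordinatewise on $\boldsymbol\gamma_0,\dots,\boldsymbol\gamma_{k-1}$ to obtain $\mathbf p_k\in\mathbb R^N$. Orthonormalize to obtain $u_k$, and put $\boldsymbol\gamma_k=\sqrt N\xi_k$, with $\xi_k$ defined by Eq. (9).

The $\boldsymbol\gamma_k$ are independent standard Gaussian vectors. The law of large numbers and Eq. (9) give $u_k=\mathbf p_k/\sqrt N+o(1)$ and

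$$J\mathbf p_k=g\boldsymbol\gamma_k+g\tau\sum_{j<k}\mathbb E[p_k\gamma_j]\,\mathbf p_j+o(\sqrt N)$$

in probability. Up to the error term, the right side is the coordinatewise evaluation of $\mathcal Jp_k$.

Let $\Phi^n$ be the projection of $\Phi$ on $p_1,\dots,p_n$, and let $X^n=\sigma e^{-t}\gamma_0+\mathcal J\mathcal G\Phi^n$. The evaluation of $X^n$ solves Eq. (3) on $[0,T]$ up to a residual. As $N\to\infty$, the squared residual divided by $N$ is at most $C\int_0^T\mathbb E(\Phi^n-\tanh X^n)^2dt+o(1)$. This integral tends to zero with $n$, and $X^n\to X$. Gronwall's inequality and the law of large numbers give the stated convergence. The symmetry $x\to-x$ gives $\mathbb EX_t=0$.

Since $\|\ell\|=1$, the whole space $\mathcal H$ is $0$-elliptic for $\mathcal J$. Lemma 2 therefore applies with $\eta=0$.

Below, $C$ and $O(\epsilon^k)$ depend only on $\tau$ and $D$. The meaning of "late times" and of $o(T)$ may also depend on $\epsilon$ and $\sigma$. By Eq. (5), every bounded Lipschitz function of $\omega$ that vanishes at $\pm\omega_c$ is at most a constant times $\sqrt m$ in modulus.

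### Continuity of the onset

Since $\Phi\Psi\ge\Phi^4/3$, we have $\mathbb E\Phi\Psi\ge q^2/3$. Equations (4), (6) and (7) with $a=\epsilon$ give

$$c\int_0^Te^{2\epsilon t}q^2dt+\int m\,\mathbb E|\hat\Phi|^2\frac{d\omega}{2\pi}\le C\epsilon\int_0^Te^{2\epsilon t}q\,dt+C\sigma .$$

Because $C\epsilon q\le cq^2+C'\epsilon^2$, the frequency integral is at most $C(\epsilon e^{2\epsilon T}+\sigma)$.

Let $v=e^{\epsilon t}\Phi\,1_{[0,T]}$. Since $|1+e^{-2ih\omega}|^2\le Cm$, the same bound holds for $\int\mathbb E(v(t)+v(t-2h))^2dt$. Keeping only $t>T$ yields

$$\int_{\max(T-2h,0)}^Tq\,dt\le C(\epsilon+\sigma e^{-2\epsilon T}).$$

Equation (10) then gives

$$q(t)\le\mathbb EX_t^2\le C\big(\epsilon+(\sigma+\sigma^2)e^{-2\epsilon t}\big). \tag{11}$$

This proves (a). From now on $\sigma\le\sigma_0$. By reducing $\epsilon_0$ and $\sigma_0$, we can make $q_*=\sup_tq(t)$ as small as needed.

### Gaussian approximation

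We fix $\alpha\in(0,1/4)$ such that, for small $\epsilon$, two properties hold on the half-plane $\operatorname{Re}\lambda\ge-3\alpha$:

1. $\mu(\lambda)$ stays a fixed distance away from the segment joining the foci $\pm2ig\sqrt{|\tau|}$.
2. $\mu(\lambda)=\mu(i\omega_c)$ only at $\lambda=i\omega_c$.

Since $|\mu|\to\infty$ in every right half-plane, it suffices to check these on $\operatorname{Re}\lambda\ge0$. The segment lies in $\mathcal E_{g'}$ with $g'=2g\sqrt{|\tau|}/(1+|\tau|)<g_c$, which gives the first property. For the second, a root with positive real part would persist for some $\zeta$ in a subcritical ellipse, which is impossible. On the imaginary axis the modulus allows only $\pm i\omega_c$, and $-i\omega_c$ is excluded because $\operatorname{Im}\mu(i\omega_c)>0$.

For a function of time, put $[v]_t^2=\int_0^te^{-2\alpha(t-s)}|v(s)|^2ds$.

**Lemma 4.** *There are a process $\Gamma$ with values in $\mathcal H_1$, a deterministic causal linear operator $\mathcal T$, and $d=d(\tau,D)>0$, such that*

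$$X=\Gamma-\mathcal T\Psi,\qquad[\mathcal Tv]_t\le(1-d)[v]_t,\qquad|(\mathcal Tv)(t)|\le C[v]_t. \tag{12}$$

*For $e$ in the complexification of $\mathcal H_1$, the solution of $y=\mathbb E[e\Gamma]-\mathcal T(\Phi^2y)$ satisfies*

$$\mathbb E[eX_t]=\mathbb Ey_t,\qquad\mathbb E[e\Psi_t]=\mathbb E[\Phi_t^2y_t]. \tag{13}$$

*Proof.* Put $\kappa=\tau g^2$, and regard $\Phi$ as a random multiplication operator. Define deterministic operators by

$$Z=\mathcal G(1+\mathcal T),\qquad\mathcal T=\kappa Z(1-\Sigma')Z,$$

$$\Sigma=\mathbb E\big[\Phi(1+\Phi\mathcal T\Phi)^{-1}\Phi\big],\qquad\Sigma'=\Sigma(1+\mathcal T).$$

Because $\mathcal G$ delays by $D$, we have $Z=\mathcal T=0$ on $[0,D]$, and their restrictions to $[0,(n+1)D]$ are determined by those to $[0,nD]$. With $\mathcal A=\kappa Z(1-\Sigma')\mathcal G$, we have $1+\mathcal T=(1-\mathcal A)^{-1}$.

Set $Y=\sigma e^{-t}\gamma_0+g\mathcal G\ell\Phi$ and $\Gamma=(1+\mathcal T)Y$. The identity $X=\Gamma-\mathcal T\Psi$ is equivalent to $X=Y+\mathcal A\Phi$, which holds on $[0,D]$.

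Suppose it holds on $[0,nD]$. There $X$ is a differentiable function of the path $\Gamma$ with bounded derivative, and $\psi'(X)=\Phi^2$. Gaussian integration by parts gives Eq. (13). In other words, the projection of $\Psi$ on $\mathcal H_1$ is $\Sigma\Gamma$. The projection of $\Phi=\Gamma-(1+\mathcal T)\Psi$ is therefore $(1+\mathcal T)(1-\Sigma')Y$.

The operator $\ell^*$ vanishes on $\mathcal H_1^\perp$, and $\ell^*Y=g\mathcal G\Phi$. It follows that $g\tau\mathcal G\ell^*\Phi=\mathcal A\Phi$ on $[0,(n+1)D]$. By Eq. (10), the identity extends to that interval.

For the bounds, we use operator norms on $L^2(e^{2\alpha t}dt)$. The roots of $\kappa z^2-\mu z+1=0$ have product $1/\kappa$, and have equal modulus only when $\mu$ lies between the foci. By property 1, the smaller root is analytic and bounded for $\operatorname{Re}\lambda\ge-\alpha$. It defines a causal filter $Z_0=\mathcal G(1+\kappa Z_0^2)$ with $\sqrt{|\kappa|}\,\|Z_0\|\le1-2d$ for some $d>0$.

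Subtract the equations for $Z$ and $Z_0$, and use $Z_0=(1-\kappa\mathcal GZ_0)^{-1}\mathcal G$. This gives

$$Z-Z_0=\kappa Z_0\big[(Z-Z_0)Z-Z\Sigma'Z\big].$$

Assume that $\sqrt{|\kappa|}\,\|Z-Z_0\|\le d$ and $\|\mathcal T\|\le1-d$ on $[0,nD]$, as is true for $n=1$. The Cauchy–Schwarz inequality gives $\|\Sigma\|\le q_*/d$ there, so $\|\Sigma'\|\le d^2$ when $q_*\le d^3/2$. The leftmost factors $Z_0$ and $Z$ delay by $D$. Hence on $[0,(n+1)D]$,

$$\sqrt{|\kappa|}\,\|Z-Z_0\|\le d(1-d)+d^2=d,\qquad\|\mathcal T\|\le(1-d)^2(1+d^2)\le1-d .$$

This closes the induction. The pointwise bound follows because $\mathcal T$ is $\mathcal G$ times a bounded causal operator. ∎

Since $|\Psi|\le|X|$, Eq. (12) gives the pathwise bounds $|\Gamma_t|\le|X_t|+C[X]_t$ and $|X_t|\le|\Gamma_t|+C[\Gamma]_t$. The first bound and Eq. (11) give $\mathbb E\Gamma_t^2\le C\epsilon$ at late times. As $\Gamma$ is Gaussian and $|\Psi|\le|X|^3/3$, the second gives, for each fixed $p$ and at late times,

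$$\|X_t\|_{L^p}\le C_p\,\epsilon^{1/2},\qquad\|\Psi_t\|_{L^p}+\|X_t-\Gamma_t\|_{L^p}\le C_p\,\epsilon^{3/2}. \tag{14}$$

In particular $q$, $\mathbb EX^2$ and $\mathbb E\Gamma^2$ agree up to $O(\epsilon^2)$, and

$$\mathbb EX\Psi=\tfrac13\mathbb E\Gamma^4+O(\epsilon^3)=q^2+O(\epsilon^3). \tag{15}$$

### Upper bound on the activity

Take $a=0$. Write $M(i\omega_c)=M_c+i\beta\omega_c$ with $M_c>0$ and $\beta$ real, and set $I_T=\int m\,\mathbb E|\hat\Phi|^2\,d\omega/2\pi$. Since $|\operatorname{Re}M-M_c|\le C\sqrt m$, Eqs. (4) and (7) give

$$Q(\Phi)\ge I_T-\epsilon M_c\int_0^Tq\,dt-C\epsilon\sqrt{I_T}\,\|\Phi\|_0 .$$

Next, insert Eq. (10) for $X$ and use Parseval's identity:

$$\langle X,(M-M_c)\Psi\rangle_0+\beta\langle\dot X,\Psi\rangle_0=\int\frac{M(i\omega)-M_c-i\beta\omega}{\mu(-i\omega)}\,\mathbb E\big[(\mathcal J\hat\Phi)^*\hat\Psi\big]\frac{d\omega}{2\pi}+O(1).$$

The $O(1)$ term collects the initial forcing and the filter tails beyond $T$, which decay exponentially. The fraction is bounded, Lipschitz and zero at $\pm\omega_c$. So the integral is at most $C\sqrt{I_T}\,\|\Psi\|_0$ in modulus. The term $\langle\dot X,\Psi\rangle_0$ is the integral of a total derivative and is $O(1)$.

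Finally, $\langle\Phi,M\Psi\rangle_0=\langle X,M\Psi\rangle_0+O(\|\Psi\|_0^2)$. By Eq. (14), both $\|\Psi\|_0^2$ and $\epsilon^2\|\Phi\|_0^2$ are at most $C\epsilon^3T+o(T)$. Substitute these estimates and Eq. (15) into the equality in Eq. (6), whose right side is $O(1)$. Absorbing the terms in $\sqrt{I_T}$, we obtain

$$M_c\int_0^T(q^2-\epsilon q)\,dt+\tfrac12I_T\le C\epsilon^3T+o(T). \tag{16}$$

### Lower bound on the activity

We follow one unstable mode. Let $\zeta=(1+\epsilon-\epsilon^2)\mu(i\omega_c)$, an interior point of $\mathcal E_g$. The variables $e_k=\ell^k\gamma_0$ are orthonormal and lie in $\mathcal H_1$. Define $c_{-1}=0$, $c_0=1$ and $g(c_{k+1}+\tau c_{k-1})=\zeta c_k$.

Both characteristic roots of this recurrence lie inside the unit disc. Indeed, they do at $\zeta=0$, and a root has modulus one only if $\zeta\in\partial\mathcal E_g$. So $e=\sum_kc_ke_k$ converges, and $\mathcal J^*e=\zeta e$. The bounded functions $b=\mathbb E[eX]$ and $r=\mathbb E[e\Psi]$ satisfy

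$$b=\sigma e^{-t}+\zeta\mathcal G(b-r).$$

By property 2, the equation $\mu(\lambda)=\zeta$ has a single root with $\operatorname{Re}\lambda\ge-2\alpha$. It is simple, and equals

$$\lambda_0=i\omega_c+\epsilon M(i\omega_c)+O(\epsilon^2).$$

Shifting the Laplace inversion contour to $\operatorname{Re}\lambda=-2\alpha$ shows that the fundamental solution of $\dot b=-b+\zeta b(t-D)$ is $e^{\lambda_0t}/(1+D+D\lambda_0)+O(e^{-2\alpha t})$, uniformly in small $\epsilon$. Define $u$ by

$$\dot u=\lambda_0u-M(\lambda_0)\,r,\qquad u(0)=\frac\sigma{1+D+D\lambda_0}. \tag{17}$$

Variation of constants then gives

$$|b(t)-u(t)|\le C\sigma e^{-2\alpha t}+C[r]_t . \tag{18}$$

In particular, $u$ is bounded.

We now show that $r$ is small relative to $u$, however small $u$ becomes. Put $v^\sharp(t)=\sup_{s\le t}e^{-\alpha(t-s)/2}|v(s)|$, so that $[v]_t\le Cv^\sharp(t)$. Lemma 4 gives

$$y=b-\mathcal T(\Phi^2y-r),\qquad r=\mathbb E[\Phi^2y]. \tag{19}$$

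Equations (12), (18) and (19) imply $|y|\le C(b^\sharp+r^\sharp)\le C(u^\sharp+r^\sharp)$ almost surely. Hence $r^\sharp\le Cq_*(u^\sharp+r^\sharp)$. For small $q_*$, it follows that

$$|y|\le Cu^\sharp,\qquad|r|\le Cq\,u^\sharp .$$

Since $\operatorname{Re}\lambda_0\geq0$, Eq. (17) shows that $U=e^{\alpha t/2}|u|$ obeys $\dot U\ge\frac\alpha2U-Cq_*\max_{s\le t}U(s)$. If $Cq_*<\alpha/4$, this derivative is positive whenever $U$ exceeds half its running maximum. As $U(0)>0$, the function $U$ increases at all times. Thus $u^\sharp=|u|>0$.

At late times, Eqs. (11) and (18) now give $b=(1+O(\epsilon))u$. Equations (12), (14) and (19) give

$$\mathbb E|y_t-b(t)|^2\le C|u(t)|^2\int_0^te^{-\alpha(t-s)}\,\mathbb E\Phi_s^4\,ds\le C\epsilon^2|u(t)|^2 .$$

Therefore $r=qb+\mathbb E[\Phi^2(y-b)]=(q+O(\epsilon^2))u$, and Eq. (17) becomes

$$\frac d{dt}\log|u|=M_c(\epsilon-q)+O(\epsilon^2).$$

Since $u$ is bounded,

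$$\int_0^T(\epsilon-q)\,dt\le C\epsilon^2T+o(T). \tag{20}$$

### Amplitude, frequency and phases

Adding $\epsilon M_c$ times Eq. (20) to Eq. (16) gives

$$M_c\int_0^T(q-\epsilon)^2dt+\tfrac12I_T\le C\epsilon^3T+o(T). \tag{21}$$

Together with Eq. (14), this proves (b).

The function $e^{i\omega s}-\cos\omega_cs-e^{i\omega h}\sin\omega_cs$ vanishes at $\omega=\pm\omega_c$, so its modulus is at most $C(1+s)\sqrt m$. Parseval's identity and Eq. (21) give (c) with $\Phi$ in place of $X$. By Eq. (14), replacing $\Phi$ by $X$ costs $O(\epsilon^3)$.

At $s=h/2$, (c) compares $X_{t+h/2}$ with $(X_t+X_{t+h})/\sqrt2$. Taking second moments and using (b), we find $\overline{(\mathbb EX_tX_{t+h})^2}\le C\epsilon^3$. The covariance matrix $\Lambda_t$ of $(\Gamma_t,\Gamma_{t+h})/\sqrt\epsilon$ therefore satisfies $\overline{\|\Lambda_t-I_2\|_F^2}\le C\epsilon$. Moreover,

$$W_2\big(\mathcal N(0,\Lambda_t),\mathcal N(0,I_2)\big)\le\|\Lambda_t^{1/2}-I_2\|_F\le\|\Lambda_t-I_2\|_F .$$

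Since $\|X_t-\Gamma_t\|_{L^2}=O(\epsilon^{3/2})$ at late times, (d) follows. This completes the proof of Theorem 2. ∎

## V. DISCUSSION

We have shown that the instability line of Ref. [3] also governs the nonlinear network, for initial conditions independent of the couplings. Below the line, activity of any fixed amplitude dies out. Just above its oscillatory part, the infinite $\tanh$ network shows no jump in activity, and a small perturbation grows to variance $g/g_c-1$. In the single-mode regime of Ref. [3], uniform phases are inherited from one random eigenvector. Here a continuum of modes is unstable, and the nonlinearity enforces uniformity. A preferred phase would modulate $q(t)$ at frequency $2\omega_c$, which Eq. (21) excludes.

General stability criteria stop short of the line for partially anti-symmetric couplings. The condition $\|J\|<1$ requires $g<1/2$ in a large network. Diagonal stability conditions, including their recent extension to firing-rate networks [11], concern dynamics without delay. Sherf et al. [12] argue from the Jacobian spectrum that the fixed point is unique for $g(1+\tau)<1$, but fixed points do not depend on the delay, and their uniqueness cannot exclude oscillations. Closest in method, multipliers have been used to show that linear stability criteria are exact for low-order scalar loops with delay [1, 13]. The present problem requires one multiplier that works for a whole region of complex gains, and $\mu/\mu'$ provides it.

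Equation (10) is an operator form of the mean-field theory for partially symmetric couplings [14]. Its derivation follows the conditioning arguments used for message passing and for wide networks [10, 15]. Rigorous mean-field limits with delays were obtained for independent couplings in Ref. [16]. Theorem 2 adds control of the long-time initial value problem, without assuming that the solution becomes stationary. Its variance law is the counterpart, at non-zero frequency, of the one found in Ref. [4].

Several cases remain open. For $|\tau|<1$, Theorem 1 does not cover large histories chosen with knowledge of $J$. It shows only that any other attractor is reached with exponentially small probability from independent histories. Theorem 2 takes $N\to\infty$ before $t\to\infty$ and is restricted to a neighborhood of the onset. It gives a lower bound of order $1/\epsilon$ on the coherence time, and makes no claim about the dynamics on longer time scales.
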